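# Minimax Sure Independence Screening When Missingness Depends on a Few Unknown Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sure independence screening of $d$ covariates from $n$ observations when the covariates are missing at random. The probability of observing a covariate may be an arbitrary unknown function of the response and of $k$ unknown, fully observed covariates. For Gaussian data with observation rates bounded away from zero, and with no condition on the covariance matrix, we estimate all marginal correlations with uniform error of order $\sqrt{(\log d)/n}+k(\log d)/n$. Thresholding the estimates gives sure screening at signals of this order. For $k\le d^{1/3}$ and rules that retain at most $\sqrt d$ covariates, this order, capped at a constant, is also necessary. A polynomial-time version attains it when the correlation matrix of the fully observed variables has eigenvalues bounded away from zero. For signals of order $n^{-\kappa}$ and missingness that depends only on the response, the range $\log d=o(n^{(1-2\kappa)/3})$ of Zambom and Matthews becomes $\log d=o(n^{1-2\kappa})$. For fixed $k$, under further boundedness and observation conditions, the variables that govern missingness may themselves be incomplete.

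**Keywords** correlation coefficient · missing at random · minimax lower bound · exponentiated gradient · ultrahigh dimensionality

## 1 Introduction

A gene expression study may record tens of thousands of covariates on about a hundred subjects. A common first step is Sure Independence Screening (SIS) [9], which keeps the covariates most correlated with the response. Such data are seldom complete, and the reasons for the gaps are seldom known. In the prostate cancer data analyzed in [24], only 1,894 of 20,000 genes are recorded on all 104 samples. Any of these could carry information about why the others are missing.

Screening with missing responses is studied in [12, 23], among others. For covariates missing at random (MAR), Zambom and Matthews [24] rank each covariate by the maximum likelihood estimator of its correlation with the response, computed from that pair alone. Their main result, Theorem 22, concerns signals of order $n^{-\kappa}$. When a fixed fraction of each covariate is observed, it gives an error exponent of order $n^{(1-2\kappa)/3}$. Its proof centres the complete-pair covariance at the population covariance, which is valid for data missing completely at random (MCAR) but not for MAR data in general. They remark that missingness could depend on other fully observed variables, and they propose a two-stage method that uses further covariates, without a theorem. For categorical data, Ni, Fang and Shao [18] first screen for the variables that govern missingness and then adjust for them. Optimal covariance estimation under MCAR is treated in [6].

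The closest rates come from work on a single mean or treatment effect in high dimensions. Root-$n$ estimation is known when the outcome regression is sparse and linear [2], when the propensity score is sparse and logistic [21], and when either is a sparse generalized linear model with a known link [16]. The result of [3] for general linear functionals requires some approximate sparsity of the regression. With complete data, the rate $n^{-1/2}+k(\log d)/n$ is optimal for one coefficient of a dense linear model whose precision matrix has a $k$-sparse row [4].

In this paper the probability of observing $X_j$ is an arbitrary function of the response and of $k$ unknown, fully observed covariates, which we call the *drivers*. The function need not be smooth, parametric or positive, and the regression of $X_j$ on the other variables may be dense. The results above do not cover this setting. For Gaussian data with observation rates bounded below, we show that the smallest signal permitting sure screening has order
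$$\sqrt{\frac{\log d}{n}}+\frac{k\log d}{n}. \tag{1}$$
The upper bound needs no eigenvalue condition. The lower bound applies when $k\le d^{1/3}$, the signal is below a constant, and at most $\sqrt d$ covariates are retained. To our knowledge this is the first minimax result for screening with covariates missing at random.

Section 2 first sharpens the theory of the pairwise estimator and then presents the new method, the main theorem, the lower bound, and an extension to incomplete drivers. Section 3 gives an example in which one driver hides an active covariate from every pairwise method. Section 4 discusses limitations, and the proofs are in Section 5.

## 2 Sure Independence Screening

Let $Y$ be the response and $\mathbf X=(X_1,\dots,X_d)$ the covariates, with $d\ge4$ and all variances finite and positive. Let $R_j=1$ if $X_j$ is observed and $R_j=0$ otherwise, and put $p_j=ER_j$ and $\rho_j=\mathrm{Corr}(X_j,Y)$. The data are $n$ independent copies of $(Y,R_1,R_1X_1,\dots,R_d,R_dX_d)$. The active set $\mathcal A$ is the support of $\boldsymbol\beta$ in the linear model $Y=\mathbf X\boldsymbol\beta+\text{error}$. Our upper bounds do not use this model.

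Let $F$ be a known, possibly empty, set of covariates that are always observed. The mechanism of main interest is
$$P(R_j=1\mid Y,X_F,X_j)=\pi_j(Y,X_{S_j}),\qquad S_j\subseteq F,\quad |S_j|\le k, \tag{2}$$
where the measurable function $\pi_j$ and the set $S_j$ are unknown. The indicators $R_1,\dots,R_d$ may be dependent.

### 2.1 The correlation coefficient when missingness depends on the response

Let $\hat\beta$ and $\hat\sigma^2$ be the slope and the mean squared residual from regressing $X_j$ on $Y$ over the $n_j$ complete pairs. Let $\hat\sigma_y^2$ be the empirical variance of all $n$ responses. The estimator of Anderson [1], used in [24], is
$$\hat\rho_j^{ML}=\hat\beta\hat\sigma_y\big/(\hat\beta^2\hat\sigma_y^2+\hat\sigma^2)^{1/2}.$$
Throughout, an estimator is set to zero when it is undefined.

**Theorem 2.1** *Let $(X_j,Y)$ be bivariate normal, with $R_j$ independent of $X_j$ given $Y$. There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$,*
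$$P(|\hat\rho_j^{ML}-\rho_j|>\varepsilon)\le C\exp(-c\,np_j^3\varepsilon^2).$$
*Conversely, for $0<p,\varepsilon\le1/2$ and any estimator $\tilde\rho$ based on this pair, there is such a model with $p_j=p$ in which*
$$P(|\tilde\rho-\rho_j|\ge\varepsilon)\ge\tfrac14\exp(-11np^3\varepsilon^2).$$

For observation rates bounded below and $\varepsilon\asymp n^{-\kappa}$, the exponent is therefore $n^{1-2\kappa}$. The theorem also shows that the worst-case effective sample size is $np_j^3$ and not $n_j$. When $p_j=n^{-1/3}$ there are about $n^{2/3}$ complete pairs, yet no estimator is uniformly consistent. Hence a bound in terms of $n_j$ alone, as in [24], cannot hold uniformly over MAR mechanisms.

### 2.2 The correlation coefficient when the drivers are unknown

Write $\|f\|=(Ef^2)^{1/2}$, and let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential Orlicz norms. For $T\subseteq F$, let $\mathcal H_T$ be the space of affine functions of $(Y,X_T)$, and put $\mathcal G_j=\mathcal H_F+\mathrm{span}(X_j)$. We use the following conditions.

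**(C1)** $\|f\|_{\psi_2}\le K\|f\|$ whenever $f\in\mathcal H_F$ or $f$ is an affine function of a single $X_j$.

**(C2)** There is $\gamma>0$ such that each $j$ has a set $S_j\subseteq F$, with $|S_j|\le k$, for which

- (a) $\mathrm{Cov}(R_j,fh)=0$ whenever $f,h\in\mathcal G_j$ and $f$ is orthogonal to $\mathcal H_{S_j}$;
- (b) $E(R_jf^2)\ge\gamma\|f\|^2$ for all $f\in\mathcal H_{S_j}$.

**(C3)** The correlation matrix of $(Y,X_F)$ has smallest eigenvalue at least $\nu>0$.

Condition (C3) is needed only for the polynomial-time version. Under MCAR, (C2) holds for any distribution, with $k=0$ and $\gamma=\min_jp_j$. For Gaussian data it holds for every mechanism (2).

**Proposition 2.1** *Suppose that each vector $(Y,X_F,X_j)$ is Gaussian, possibly singular, that (2) holds, and that $p_j\ge p>0$ for all $j$. Then (C1) holds with an absolute constant $K$, and (C2) holds with $\gamma=p^3/12$.*

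Taking $F=\emptyset$ recovers the bivariate normal model of [24].

Fix $j$ and write $V=X_j$ and $R=R_j$. Under (C2) there is an *affine* function $w$ of $Y$ and the drivers such that $E(Rwf)=E(Yf)$ for every $f\in\mathcal G_j$, however irregular $\pi_j$ may be. This is related to the insensitivity of least squares to an unknown link under normal designs [14]. It follows that
$$E(YV)=E\{Yg+Rw(V-g)\}\qquad\text{for every }g\in\mathcal H_F.$$
Replacing $w$ by an estimate $\hat w$ introduces the bias $E\{R(\hat w-w)(V-g)\}$. Thus $g$ need not predict $V$ well. It must have bounded norm, and its residual must be nearly orthogonal to sparse functions on the observed units.

Split the sample into four folds of size $N=\lfloor n/4\rfloor$, with averages $\mathbb P_0,\dots,\mathbb P_3$. The method has a confidence parameter $t\ge1$ and two constants $a,\lambda>0$.

1. *Fold 0.* Let $\hat p=\mathbb P_0R$. Standardize $V$ and $Y$ by the mean and standard deviation of their observed values in this fold, keeping their names. Form a finite symmetric set $D\subset\mathcal H_F$ in one of two ways.
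   - *Subset version.* For each $T\subseteq F$ with $|T|\le2k$, take a symmetric $1/2$-net, with at most $2\cdot5^{2k+2}$ points, of the unit sphere of $\mathcal H_T$ in the norm $(\mathbb P_0f^2)^{1/2}$. Let $D$ be the union of these nets.
   - *$\ell_1$ version.* Standardize each $X_l$, $l\in F$, as well, and let $D=\{\pm1,\pm Y,\pm X_l:l\in F\}$.

   Put $\eta=\{(\log|D|+t)/N\}^{1/2}$.

2. *Fold 1.* Let $[f]_i$ denote the value of $f$ at the $i$-th unit of this fold. Start from $u_0(\phi)=0$ for $\phi\in D$, and for $i=1,\dots,N$ set
$$q_i(\phi)=\frac{e^{\eta u_{i-1}(\phi)}}{\sum_{\phi'\in D}e^{\eta u_{i-1}(\phi')}},\qquad g_i=\frac a\eta\sum_{\phi\in D}q_i(\phi)\phi,$$
$$u_i(\phi)=u_{i-1}(\phi)+[R\phi(V-g_i)]_i.$$
Let $g=N^{-1}\sum_ig_i$ and $r=V-g$.

3. *Fold 2.* Put $U_1=1$, $U_2=Y$ and $U_3=2(1-R/\hat p)g$. For $m=1,2,3$, choose $\hat w_m\in\mathcal H_F$ satisfying
$$\max_{\phi\in D}|\mathbb P_2\{(U_m-R\hat w_m)\phi\}|\le\lambda\eta. \tag{3}$$
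In the subset version, take any solution that involves at most $k$ covariates. In the $\ell_1$ version, take a solution whose coefficients have the smallest $\ell_1$ norm.

4. *Fold 3.* Estimate $EV$, $E(YV)$ and $EV^2$ by
$$M_1=\mathbb P_3(g+R\hat w_1r),\qquad M_2=\mathbb P_3(Yg+R\hat w_2r),$$
$$M_3=\mathbb P_3\{RV^2/\hat p+(1-R/\hat p)g^2+R\hat w_3r\}.$$
The estimator, truncated to $[-1,1]$, is
$$\hat\rho_j=\frac{M_2-M_1\mathbb P_3Y}{(M_3-M_1^2)^{1/2}\{\mathbb P_3Y^2-(\mathbb P_3Y)^2\}^{1/2}}.$$

The $\ell_1$ version does not use $k$. For each $j$ it requires $O(nd)$ operations and three linear programs. The subset version requires $d^{O(k)}$ operations, up to a polynomial factor in $n$.

The ingredients have precedents. Step 4 has the augmented form of [19], and the $\ell_1$ form of Step 3 is the Riesz representer estimator of [8]. Step 2 is the exponentiated gradient algorithm [11]. Its goal is known as multiaccuracy [10], and exponential weights are used for that goal in [17]. Balancing the residual of a regression that cannot be estimated is the idea of [21]. The analysis there uses a correctly specified propensity score, so that the weighting error has conditional mean zero. Our weighting error is only orthogonal to affine functions. We therefore need an affine $g$ that is balanced in the population, which Lemma 5.1 supplies without any sparsity.

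### 2.3 Sure Screening Method

For a threshold $\varepsilon>0$, let $\hat{\mathcal A}=\{j:|\hat\rho_j|\ge\varepsilon\}$. Let $\Gamma$ be the correlation matrix of $\mathbf X$.

**Theorem 2.2** *Assume (C1) and (C2). There are constants $a,\lambda,C>0$, depending only on $K$ and $\gamma$, such that for every $t\ge1$ and every $j$ the subset version satisfies*
$$P(|\hat\rho_j-\rho_j|>\Delta)\le Ce^{-t},\qquad \Delta=C\Big(\sqrt{\frac tn}+\frac{k\log d}{n}\Big).$$
*If (C3) also holds, the $\ell_1$ version satisfies the same bound with*
$$\Delta=C\Big(\sqrt{\frac tn}+\frac{(k+1)(t+\log d)}{n}\Big),$$
*and the constants may then depend on $\nu$. In either case, if $\varepsilon\ge2\Delta$, then*
$$P\big(|\hat{\mathcal A}|\le4\lambda_{\max}(\Gamma)/\varepsilon^2\big)\ge1-Cde^{-t}.$$
*If moreover $\min_{j\in\mathcal A}|\rho_j|\ge2\varepsilon$, then*
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-C|\mathcal A|e^{-t}.$$

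With $t=2\log d$, both versions estimate all the correlations at the rate (1), with probability at least $1-C/d$.

For comparison with [24], take $\varepsilon=cn^{-\kappa}$ with $0\le\kappa<1/2$, and take $t=c_1n^{1-2\kappa}$ with $c_1$ small. Under (C1), (C2) and the same signal condition $\min_{\mathcal A}|\rho_j|\ge2cn^{-\kappa}$, the subset version gives
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-C|\mathcal A|\exp(-c_1n^{1-2\kappa})\qquad\text{whenever } k\log d\le c_1n^{1-\kappa}.$$
The exponent has the same order as with complete data, although the mechanism may involve a growing number of unknown covariates. The true number of drivers need not be known, since the method can be run with the largest $k$ that this display allows.

### 2.4 A lower bound for screening

Neither term of (1) can be removed, even for well-conditioned designs and procedures that use all the data.

**Theorem 2.3** *Let $0<\delta<1$, $0\le k\le d^{(1-\delta)/2}$, $F=\{1,\dots,\lfloor d/2\rfloor\}$ and*
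$$0<\rho\le\min\Big\{\frac1{16},\ \max\Big(\sqrt{\frac{\delta\log d}{2n}},\ \frac{\delta k\log d}{9n}\Big)\Big\}.$$
*For every selection rule $\hat{\mathcal A}$ and every $M\ge1$, there are a Gaussian linear model and a mechanism (2) under which*
$$P(\mathcal A\subseteq\hat{\mathcal A},\ |\hat{\mathcal A}|\le M)\le11\,(M/d^{1-\delta})^{1/2}.$$
*In this model there is one active covariate, its correlation with $Y$ is $\rho$, all $p_j\ge1/3$, and the correlation matrix of $(Y,\mathbf X)$ has eigenvalues in $[1/2,3/2]$.*

Taking $\delta=1/3$ and $M=\sqrt d$ gives the claim made after (1).

Theorems 2.2 and 2.3 also determine the boundary in ultra-high dimensions. Consider the Gaussian models of Proposition 2.1 with a fixed $p\le1/3$. Let $\log d\asymp n^\alpha$ and $k\asymp n^\beta$, let the signal have order $n^{-\kappa}$, and let $\lambda_{\max}(\Gamma)$ grow at most polynomially in $n$, where $\alpha,\kappa>0$ and $\beta\ge0$. Sure screening to a set of polynomial size is possible if
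$$\alpha<\min(1-2\kappa,\ 1-\kappa-\beta),$$
and it is impossible uniformly over these models if the strict reverse inequality holds.

### 2.5 Drivers that are themselves incomplete

For fixed $k$, the drivers need not be fully observed. Let $O=\{j:R_j=1\}$, and suppose that for one unknown set $S$ with $|S|\le k$,
$$P(O=o\mid Y,\mathbf X)=\pi_o(Y,X_{S\cap o})\qquad\text{for every pattern } o. \tag{4}$$
This allows non-monotone MAR patterns, in which the variables that matter differ from pattern to pattern.

Let $\Theta_T$ be the set of Gaussian parameters for $(Y,X_T)$ with means in $[-K,K]$ and covariance eigenvalues in $[1/K,K]$. For $T\ni j$, let $\check\rho_j(T)$ be the correlation of $X_j$ and $Y$ at a maximizer, over $\Theta_T$, of the Gaussian likelihood of the observed entries of $(Y,X_T)$. For $|T|\le k$, let $I(T)$ be the smallest interval containing all the values $\check\rho_j(T\cup T'\cup\{j\})$ with $|T'|\le k$. Let $\check\rho_j$ be the midpoint of a shortest $I(T)$. This selection by stability is in the spirit of Lepski's method [13].

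**Theorem 2.4** *Let $(Y,\mathbf X)$ be Gaussian and assume (4). Suppose that for every $T$ with $|T|\le2k+1$, the true parameter lies in $\Theta_T$ and $P(T\subseteq O)\ge p>0$. There is $C=C(k,K,p)$ such that, for every $t\ge1$ and every $j$,*
$$P\Big(|\check\rho_j-\rho_j|>C\sqrt{\frac{t+\log(nd)}{n}}\Big)\le2e^{-t}.$$
*The screening conclusions of Theorem 2.2 hold for $\check\rho_j$, with this error bound as $\Delta$.*

For $d\ge n$ this gives the uniform rate $\sqrt{(\log d)/n}$, which is optimal even with complete data.

## 3 An Example

Fix $0<\rho<1$ and let $W\sim N(0,1)$. Given $W$, let
$$Y\sim N(\rho W,1-\rho^2),\qquad Z\sim N(\sqrt\rho\,W,1-\rho)$$
be independent. The variables $Y$ and $Z$ are always observed, and $W$ is observed when $R=1$, where
$$P(R=1\mid Y,Z,W)=\tfrac12\exp\Big\{-\frac{(Y+\sqrt\rho Z)^2}{2(1-\rho)}\Big\}. \tag{5}$$
Integrating out $Z$ gives
$$P(R=1\mid Y,W)=\frac1{2\sqrt{1+\rho}}\exp\Big\{-\frac{(Y+\rho W)^2}{2(1-\rho^2)}\Big\}.$$
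When this is multiplied by the density of $(Y,W)$, the cross terms cancel. Hence, given $R=1$, the variables $Y$ and $W$ are independent centred normals with variances $(1-\rho^2)/2$ and $\tau^2=(1-\rho^2)/(1+\rho^2)$. Also
$$P(R=1)=\tfrac12\{(1-\rho)/(2+2\rho^2)\}^{1/2}.$$

The active covariate $X=W/\tau$ has correlation $\rho$ with $Y$. Yet $(Y,R,RX)$ has exactly the law it would have if $X$ were a standard normal variable independent of $(Y,R)$. No pairwise method can tell the two cases apart, at any sample size, and $\hat\rho^{ML}$ converges to zero. For $\rho=1/2$ this happens with about 22% of the values observed. Theorem 2.2 applies with $k=1$, even when $Z$ is hidden among exponentially many fully observed covariates.

## 4 Discussion

For Gaussian data with observation rates bounded below, an unknown mechanism with $k$ fully observed drivers raises the minimal signal by $k(\log d)/n$. It therefore has no effect on the rate while $k\lesssim\sqrt{n/\log d}$. Attaining this rate does not require estimating the mechanism or the regression of the incomplete covariate.

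Several questions remain open. The constants $a$ and $\lambda$ require known bounds on $K$ and $\gamma$, and we have not studied their choice in practice. The sharp dependence on the observation rate is established only in the setting of Theorem 2.1. We do not know whether (1) can be attained in polynomial time without (C3), or for growing $k$ when the drivers are incomplete. Finally, like every marginal method, ours can miss active covariates that are uncorrelated with the response.

## 5 Appendix

### Proof of Theorem 2.1

Write $p=p_j$ and $\rho=\rho_j$. We may assume that both variables are standard normal and that $np^3\varepsilon^2$ exceeds a large constant. Then $X_j=\rho Y+\sigma e$, where $\sigma^2=1-\rho^2$ and $e$ is standard normal and independent of $(Y,R_j)$.

By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-3e^{-np^2/128}$ we have $n_j\ge np/2$, and the empirical distribution function of $Y$ is uniformly within $p/16$ of the true one. Every interval of length $p/4$ then contains at most $n(p/10+p/8)<np/4$ responses. So at least $np/4$ complete pairs have a response at distance at least $p/8$ from the complete-pair mean $\bar y$. Hence
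$$Q:=\sum_iR_{ij}(Y_i-\bar y)^2\ge np^3/256.$$

Given the responses and the indicators, $\hat\beta\sim N(\rho,\sigma^2/Q)$ and $n_j\hat\sigma^2\sim\sigma^2\chi^2_{n_j-2}$. Unconditionally, $n\hat\sigma_y^2\sim\chi^2_{n-1}$. By the normal and chi-square tail bounds, each of $|\hat\beta-\rho|$, $|\hat\sigma-\sigma|$ and $|\hat\sigma_y-1|$ is at most $\varepsilon/8$, except with probability $Ce^{-cnp^3\varepsilon^2}$. The vector $x=(\hat\beta\hat\sigma_y,\hat\sigma)$ is then within $\varepsilon/2$ of the unit vector $(\rho,\sigma)$, so $x/|x|$ is within $\varepsilon$ of it. The first coordinate of $x/|x|$ is $\hat\rho_j^{ML}$.

For the converse, let $R_j=I(|Y|\le b)$, where $P(|Y|\le b)=p$. Since $p\le1/2$, we have $b\le2p$. The Kullback–Leibler divergence between the samples with correlations $\varepsilon$ and $-\varepsilon$ is
$$\frac{nE\{R_j(2\varepsilon Y)^2\}}{2(1-\varepsilon^2)}\le11np^3\varepsilon^2.$$
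A test between two laws with divergence at most $\mathcal K$ has maximal error probability at least $e^{-\mathcal K}/4$ [20, Theorem 2.2]. Apply this to the sign of $\tilde\rho$. ∎

### Proof of Proposition 2.1

Condition (C1) is immediate. Let $f\in\mathcal G_j$ be orthogonal to $\mathcal H_{S_j}$, and write $h=h_0+h_1$ with $h_0\in\mathcal H_{S_j}$ and $h_1$ orthogonal to $\mathcal H_{S_j}$. The pair $(f,h_1)$ is centred and independent of $(Y,X_{S_j})$. By (2),
$$E(R_jfh)=E(\pi_jh_0)Ef+p_jE(fh_1)=p_jE(fh),$$
which is (C2a).

A normal variable $f$ with $\|f\|=1$ satisfies $P(|f|\le u)\le2u$. It suffices to check that its density is at most $1$ on $[-1/2,1/2]$. This is clear if the standard deviation is at least $1/2$. Otherwise the mean is at distance at least $1/3$ from that interval, and at such a distance every normal density is at most $3(2\pi e)^{-1/2}<1$. Therefore
$$E(R_jf^2)=\int_0^\infty2uP(R_j=1,|f|>u)\,du\ge\int_0^{p/2}2u(p-2u)\,du=\frac{p^3}{12}.\qquad∎$$

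### Proof of Theorem 2.2

We use two concentration results. By Bernstein's inequality, the average of $N$ independent copies of $\xi$ is within $C\|\xi\|_{\psi_1}\sqrt{u/N}$ of $E\xi$ with probability at least $1-2e^{-u}$, for $u\le N$.

The second is the matrix deviation inequality [15]. Let $\xi_1,\dots,\xi_N$ be independent copies of a vector $\xi$ with $E\xi\xi^\top=I$ and $\|\langle\xi,x\rangle\|_{\psi_2}\le K'|x|$ for all $x$. Let $G$ be a standard normal vector and $\mathcal T$ a bounded set. With probability at least $1-2e^{-u}$,
$$\sup_{x\in\mathcal T}\Big|\Big(\frac1N\sum_i\langle\xi_i,x\rangle^2\Big)^{1/2}-|x|\Big|\le\frac{CK'^2}{\sqrt N}\Big(E\sup_{x\in\mathcal T}|\langle G,x\rangle|+\sqrt u\sup_{x\in\mathcal T}|x|\Big). \tag{6}$$

Fix $j$, and write $S=S_j$, $p=p_j$ and $\mathcal G=\mathcal G_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_S$. Functions that agree almost surely are identified. Expectations and norms of fitted functions refer to a new observation. Constants depend only on $K$ and $\gamma$, and on $\nu$ in the $\ell_1$ version.

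In the subset version put $s=1$ and $L=t+k\log d$. In the $\ell_1$ version put $s=\sqrt{k+1}$ and $L=(k+1)(t+\log d)$. In both cases $s^2\eta^2\le CL/n$. We may assume $L\le cn$ for a small constant $c$, since otherwise $\Delta\ge2$ for large $C$. It then suffices to bound the error by $C(\sqrt{t/n}+s^2\eta^2)$.

Taking $f=1$ in (C2b) gives $p\ge\gamma$. For $f\in\mathcal G$, apply (C2a) to $f^2-(\Pi f)^2=(f-\Pi f)(f+\Pi f)$ to obtain
$$E(Rf^2)=E\{R(\Pi f)^2\}+p\|f-\Pi f\|^2\ge\gamma\|f\|^2. \tag{7}$$

*Step 1: the pilot fold.* Suppose for the moment that $V$ has mean zero and variance one. Given $R=1$, its mean is at most $\gamma^{-1/2}$ in absolute value, and by (7) its variance lies in $[\gamma,1/\gamma]$. Apply Bernstein's inequality to $R$, $RV$, $RV^2$ and the first two powers of the fully observed variables being standardized. With probability at least $1-Ce^{-t}$, the following hold after standardization, for a constant $B\ge3$:

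- $\hat p\ge\gamma/2$ and $|\hat p-p|\le C\sqrt{t/n}$;
- $\|V\|\le B$ and $\mathrm{Var}(V)\ge B^{-2}$;
- $Y$, and in the $\ell_1$ version every $X_l$ with $l\in F$, has mean in $[-1/4,1/4]$ and standard deviation in $[1/2,2]$.

In the subset version, also apply (6) to the unit sphere of each $\mathcal H_T$ with $|T|\le2k$, taking $u=t+2k\log(d+1)$. With probability at least $1-2e^{-t}$, this gives $\|f\|/2\le(\mathbb P_0f^2)^{1/2}\le2\|f\|$ on all these spaces. Condition on a fold 0 with these properties. In both versions, $\|\phi\|\le B$ for all $\phi\in D$.

Define $|f|_D=\inf\{b>0:f\in b\,\mathrm{conv}(D)\}$. Every linear functional $\Lambda$ satisfies $|\Lambda(f)|\le|f|_D\max_{\phi\in D}|\Lambda(\phi)|$.

In the subset version, let $\mathcal C$ be the union of the spaces $\mathcal H_T$ with $|T|\le2k$. In the $\ell_1$ version, $|f|_D$ is the $\ell_1$ norm of the coefficients of $f$. There, let $\mathcal C$ consist of the functions for which at least half of this norm is carried by $1$, $Y$ and $X_S$. In both versions $\mathcal H_S\subseteq\mathcal C$, and
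$$|f|_D\le Cs\|f\|\qquad(f\in\mathcal C). \tag{8}$$
To see this in the subset version, note that the convex hull of a $1/2$-net of the unit sphere contains the ball of radius $1/2$. Thus $|f|_D\le4\|f\|$. In the $\ell_1$ version, the intercept is at most $\|f\|+|f|_D/4$ in absolute value, and by (C3) the other coefficients have Euclidean norm at most $2\nu^{-1/2}\|f\|$. Thus $|f|_D\le2\|f\|+|f|_D/2+4s\nu^{-1/2}\|f\|$, which gives (8).

*Step 2: the imputation function.*

**Lemma 5.1** *Put $C_0=2K^4B^2$ and $a=\gamma/(2C_0+2)$. With probability at least $1-2e^{-t}$ over fold 1,*
$$\|g\|\le C,\qquad\max_{\phi\in D}|E(R\phi r)|\le C\eta. \tag{9}$$

*Proof* Condition on the first $i-1$ units, and let $\xi=\eta R\phi(V-g_i)$. Since $\|g_i\|\le aB/\eta$ and $\eta$ is small,
$$\|\xi\|_{\psi_1}\le\eta K^2B(B+\|g_i\|)\le K^2B^2(\eta+a)\le1.$$
If $b=\|\xi\|_{\psi_1}\le1$, then $\sum_{l\ge2}E|\xi|^l/l!\le b^2(Ee^{|\xi|/b}-1)\le b^2$. Hence
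$$Ee^{\pm\xi}\le1\pm E\xi+C_0\eta^2(B^2+\|g_i\|^2). \tag{10}$$
By the definition of $g_i$, the inequality $g_i(V-g_i)\le(V^2-g_i^2)/2$ and (7),
$$\sum_\phi q_i(\phi)E\xi=\frac{\eta^2}{a}E\{Rg_i(V-g_i)\}\le\eta^2\Big\{\frac{B^2}{2a}-(C_0+1)\|g_i\|^2\Big\}.$$

Let $\Phi_i=|D|^{-1}\sum_\phi e^{\eta u_i(\phi)}$ and $C_1=B^2/(2a)+C_0B^2$. The last two displays show that the conditional mean of $\Phi_i/\Phi_{i-1}$ is at most $\exp\{\eta^2(C_1-\|g_i\|^2)\}$. Therefore $\Phi_i\exp\{\eta^2\sum_{l\le i}(\|g_l\|^2-C_1)\}$ is a nonnegative supermartingale starting at $1$. With probability at least $1-e^{-t}$,
$$\log\Phi_N+\eta^2\sum_i\|g_i\|^2\le C_1N\eta^2+t.$$
Since $D$ is symmetric, $\Phi_N\ge1$. Recalling that $N\eta^2=\log|D|+t$, we obtain
$$\frac1N\sum_i\|g_i\|^2\le C_1+1,\qquad\max_\phi u_N(\phi)\le(C_1+1)N\eta. \tag{11}$$
The first bound gives $\|g\|\le C$ by convexity.

Next, iterating (10) with the minus sign shows that, for each $\phi$,
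$$\exp\Big\{\eta NE(R\phi r)-\eta u_N(\phi)-C_0\eta^2\sum_i(B^2+\|g_i\|^2)\Big\}$$
has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ the exponent is at most $N\eta^2$ for every $\phi$. Together with (11), this gives $E(R\phi r)\le C\eta$. The symmetry of $D$ gives the absolute value. ∎

Condition on a fold 1 satisfying (9). By (C2a), (8) and (9),
$$\gamma\|\Pi r\|^2\le E\{R(\Pi r)^2\}=E\{R(\Pi r)r\}\le Cs\eta\|\Pi r\|.$$
Thus $\|\Pi r\|\le Cs\eta$. Using (C2a) again,
$$|E\{(1-R/p)r^2\}|=p^{-1}|\mathrm{Cov}(R,(\Pi r)^2)|\le\gamma^{-1}\|\Pi r\|^2\le Cs^2\eta^2. \tag{12}$$

*Step 3: the weights.* Let $U_m^\circ$ be $U_m$ with $\hat p$ replaced by $p$. By (C2b), there is a unique $w_m\in\mathcal H_S$ such that
$$E(Rw_mf)=E(U_m^\circ f) \tag{13}$$
for all $f\in\mathcal H_S$, and $\|w_m\|\le\|U_m^\circ\|/\gamma\le C$.

Suppose that $f\in\mathcal G$ is orthogonal to $\mathcal H_S$. By (C2a), the left side of (13) equals $pE(w_mf)=0$. The right side vanishes for $m=1,2$ because $1,Y\in\mathcal H_S$. For $m=3$ it equals $-2\,\mathrm{Cov}(R,gf)/p=0$. Hence (13) holds for every $f\in\mathcal G$.

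For $\phi\in D$, the variable $(U_m-Rw_m)\phi$ has bounded $\psi_1$ norm. By (13), its mean is at most $C|\hat p-p|\le C\eta$ in absolute value. Bernstein's inequality and a union bound show that, for a large enough constant $\lambda$, all three $w_m$ satisfy (3) with probability at least $1-6e^{-t}$.

Now equip $\mathcal H_F$ with the inner product $E(Rfh)$. By (7) and (C1), $\|Rf\|_{\psi_2}\le K\gamma^{-1/2}\{E(Rf^2)\}^{1/2}$. Apply (6) with $\xi$ equal to $R$ times an orthonormal basis, $\mathcal T=\mathrm{conv}(D)$ and $u=t$. The Gaussian supremum has mean at most $B\sqrt{2\log|D|}$. By homogeneity, with probability at least $1-2e^{-t}$,
$$\sqrt\gamma\,\|f\|\le\{\mathbb P_2(Rf^2)\}^{1/2}+C\eta|f|_D\qquad(f\in\mathrm{span}\,D). \tag{14}$$

On these events, put $h=\hat w_m-w_m$. Then $h\in\mathcal C$. In the subset version this holds because $h$ involves at most $2k$ covariates. In the $\ell_1$ version it follows from $|\hat w_m|_D\le|w_m|_D$, $w_m\in\mathcal H_S$ and the triangle inequality. Both $\hat w_m$ and $w_m$ satisfy (3), so $\mathbb P_2(Rh^2)\le2\lambda\eta|h|_D$. Combining this with (8) and (14) gives
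$$\sqrt\gamma\,\|h\|\le(Cs\eta\|h\|)^{1/2}+Cs\eta\|h\|.$$
Since $s\eta$ is small, $\|h\|\le Cs\eta$, and then $|h|_D\le Cs^2\eta$ by (8). With (9), we conclude that
$$\|\hat w_m\|\le C,\qquad|E\{R(\hat w_m-w_m)r\}|\le Cs^2\eta^2. \tag{15}$$

*Step 4: the moments.* Taking $f=r$ in (13) yields
$$EV=E(g+Rw_1r),\qquad E(YV)=E(Yg+Rw_2r),$$
$$EV^2=E\{RV^2/p+(1-R/p)g^2+Rw_3r\}+E\{(1-R/p)r^2\}.$$
Condition on folds 0 to 2. By (12), (15) and the bound on $|\hat p-p|$, each $M_m$ has bias at most $C(\sqrt{t/n}+s^2\eta^2)$. Its summands have bounded $\psi_1$ norm. By Bernstein's inequality, with probability at least $1-Ce^{-t}$, the five moments used in $\hat\rho_j$ are all estimated to within $C(\sqrt{t/n}+s^2\eta^2)$. The true moments are bounded and both variances are bounded below, so the correlation is a Lipschitz function of the moments in a fixed neighbourhood. This proves the deviation bound.

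*Step 5: screening.* A union bound over $\mathcal A$ gives the sure screening statement. A union bound over all $j$ shows that $\hat{\mathcal A}\subseteq\{j:|\rho_j|\ge\varepsilon/2\}$ with probability at least $1-Cde^{-t}$. For standardized variables and $\boldsymbol\rho=(\rho_j)$,
$$|\boldsymbol\rho|^2=\mathrm{Cov}(Y,\mathbf X\boldsymbol\rho)\le\lambda_{\max}(\Gamma)^{1/2}|\boldsymbol\rho|.$$
Thus $\sum_j\rho_j^2\le\lambda_{\max}(\Gamma)$, and the size bound follows. ∎

### Proof of Theorem 2.3

We use a second moment argument over random supports, as in [5]. For each $J\notin F$ we construct a mixture $P_J$ of admissible models with $\mathcal A=\{J\}$. We also construct one law $Q$ such that the sample likelihood ratios satisfy
$$E_Q(dP_J/dQ)^2\le e^4d^\delta. \tag{16}$$
This suffices. Let $E_J=\{J\in\hat{\mathcal A},|\hat{\mathcal A}|\le M\}$. Since $\sum_JQ(E_J)\le M$ and there are at least $d/2$ choices of $J$, some $J$ has $Q(E_J)\le2M/d$. By the Cauchy–Schwarz inequality, $P_J(E_J)\le(2e^4M/d^{1-\delta})^{1/2}$. Some component of the mixture obeys the same bound, and $\sqrt{2e^4}<11$.

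*Case 1: $\rho^2\le\delta(\log d)/(2n)$.* Let no values be missing. Under $Q$ all variables are independent standard normals, and under $P_J$ the only change is that $\mathrm{Corr}(X_J,Y)=\rho$. The left side of (16) is $(1-\rho^2)^{-n}\le e^{2n\rho^2}\le d^\delta$.

*Case 2: $\rho\le\delta k(\log d)/(9n)$.* Choose $k$ disjoint blocks in $F$, each of size $b=\lfloor d/(2k)\rfloor\ge d/(4k)$. Let $v$ have one uniformly chosen entry equal to $k^{-1/2}$ in each block, and zeros elsewhere.

Take $(Y,W,Z,R)$ from Section 3. Set $X_J=W/\tau$ and $X_F=vZ+(I-vv^\top)G$, where $G$ is an independent standard normal vector. Let the other covariates be independent standard normals. All covariates outside $F$ are observed exactly when $R=1$.

Since $Z=v^\top X_F$, the mechanism (5) has $k$ drivers, and $P(R=1)\ge1/3$ for $\rho\le1/16$. The error $Y-\rho W$ is independent of $\mathbf X$, so $\mathcal A=\{J\}$. The correlations among $Y,W,Z$ are $\rho$, $\rho^{1/2}$ and $\rho^{3/2}$, so Gershgorin's theorem gives the eigenvalue claim. Let $P_J$ be the mixture over $v$. Under $Q$, let $(Y,R)$ have the same law, and let all covariates be independent standard normals, independent of $(Y,R)$.

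By Section 3, $\Omega=(Y,R,RX_J)$ has the same law under $Q$ and under every component of $P_J$. The likelihood ratio of one observation is therefore $\ell_\Omega(v^\top X_F)$, where $\ell_\Omega$ is the density of $Z$ given $\Omega$, relative to $N(0,1)$. Write $\chi(\ell)=E\{\ell(G_1)-1\}^2$ with $G_1\sim N(0,1)$. We claim that
$$E\chi(\ell_\Omega)\le9\rho. \tag{17}$$

Given $R=1$, $Y$ and $W$, the variable $Z$ is normal with mean $\mu=\sqrt\rho(W-Y)/(1+\rho)$ and variance $\omega=(1-\rho)/(1+\rho)$. Hence
$$1+\chi(\ell_\Omega)=\frac{e^{\mu^2/(2-\omega)}}{\sqrt{\omega(2-\omega)}}\le\frac{e^{\rho(W-Y)^2}}{\sqrt{1-4\rho^2}}.$$
Given $R=1$, the difference $W-Y$ is centred normal with variance at most $2$. Since $P(R=1)\le1/2$,
$$\chi_1:=E\{R\chi(\ell_\Omega)\}\le\frac12\Big(\frac1{1-4\rho}-1\Big)\le\frac{8\rho}3.$$

For the units with $R=0$, let $\ell_y$, $\ell_y^0$ and $\ell_y^1$ be the relative densities of $Z$ given $Y=y$, given $(Y,R)=(y,0)$ and given $(Y,R)=(y,1)$. Put $\bar\pi=P(R=1\mid Y=y)\le1/2$. Then
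$$(1-\bar\pi)(\ell_y^0-1)=(\ell_y-1)-\bar\pi(\ell_y^1-1),$$
and so $(1-\bar\pi)\chi(\ell_y^0)\le4\chi(\ell_y)+2\bar\pi\chi(\ell_y^1)$. Because $\mathrm{Corr}(Y,Z)=\rho^{3/2}$, we have $E\chi(\ell_Y)=\rho^3/(1-\rho^3)$. By convexity of $\chi$, $E\{\bar\pi\chi(\ell_Y^1)\}\le\chi_1$. Altogether,
$$E\chi(\ell_\Omega)\le3\chi_1+\frac{4\rho^3}{1-\rho^3}\le9\rho,$$
which is (17).

Let $v'$ be an independent copy of $v$. Given $v$ and $v'$, under $Q$ the variables $v^\top X_F$ and $v'^\top X_F$ are standard normal with correlation $v^\top v'\in[0,1]$, and they are independent of $\Omega$. Expanding $\ell_\Omega-1$ in Hermite polynomials and using (17) gives
$$E_Q\{\ell_\Omega(v^\top X_F)\ell_\Omega(v'^\top X_F)\}\le1+9\rho\,v^\top v'.$$
Since $kv^\top v'$ is binomial with parameters $k$ and $1/b$,
$$E_Q(dP_J/dQ)^2\le Ee^{9n\rho v^\top v'}\le(1+d^\delta/b)^k\le\exp(4k^2d^{\delta-1})\le e^4.$$
This proves (16). ∎

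### Proof of Theorem 2.4

Constants here depend on $k$, $K$ and $p$. Put $u=t+k\log(d+1)$. We may assume $u\le n$, since otherwise the bound is trivial. Fix $T\supseteq S\cup\{j\}$ with $|T|\le2k+1$, and let $\theta$ be the true parameter of $(Y,X_T)$. We first bound $\check\rho_j(T)-\rho_j$ by the classical Hellinger affinity argument (see [22]).

By (4), the conditional probability that $O\cap T=o$ is a function $\pi_o^T$ of $(Y,X_o)$ alone, and these functions sum to one. For $\theta'\in\Theta_T$, let $\Lambda$ be the ratio of the Gaussian densities of $(Y,X_{O\cap T})$ under $\theta'$ and under $\theta$. Then
$$E\Lambda=\sum_oE_{\theta'}\pi_o^T=1,\qquad\text{so}\qquad E\sqrt\Lambda=1-\tfrac12E(\sqrt\Lambda-1)^2.$$

On the event $T\subseteq O$, $\log\Lambda$ equals a quadratic polynomial $q$ in $(Y,X_T)$. The coefficients of its non-constant terms are, up to fixed factors, the differences of the natural parameters. On the compact set $\Theta_T$, the map from natural parameters to $\theta$ is Lipschitz, and the $L_2$ norms on quadratic polynomials are uniformly equivalent to the coefficient norm. Hence $\|q\|\ge c|\theta'-\theta|$.

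By the Carbery–Wright inequality [7], a nonzero quadratic polynomial in a Gaussian vector satisfies $P(|q|\le x\|q\|)\le C\sqrt x$. Choose $x$ to make this at most $p/2$. With probability at least $p/2$, we then have both $T\subseteq O$ and $|q|\ge c|\theta'-\theta|$. Since $\Theta_T$ is bounded, it follows that
$$E\sqrt\Lambda\le\exp(-c|\theta'-\theta|^2). \tag{18}$$

The set $\Theta_T$ is convex, and on it the log-likelihood is Lipschitz with constant $C\sum_i(1+Y_i^2+|X_{i,T}|^2)$. This constant is at most $Cn$ with probability at least $1-e^{-n}$. Take a $1/n$-net of $\Theta_T$ with at most $(Cn)^C$ points. On that event, the net point nearest to the maximizer has sample likelihood ratio at least $e^{-C}$. By Markov's inequality and (18), the probability that some net point at distance more than $z$ from $\theta$ has this property is at most $(Cn)^Ce^{-cnz^2}$. The correlation is Lipschitz on $\Theta_T$. Therefore, with probability at least $1-2e^{-u}$,
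$$|\check\rho_j(T)-\rho_j|\le\Delta_0:=C\sqrt{(u+\log n)/n}.$$

There are at most $(d+1)^k$ sets of the form $S\cup T'\cup\{j\}$ with $|T'|\le k$. So $I(S)\subseteq[\rho_j-\Delta_0,\rho_j+\Delta_0]$ with probability at least $1-2e^{-t}$. The selected interval $I(\hat T)$ then has length at most $2\Delta_0$. It meets $I(S)$, because both intervals contain $\check\rho_j(S\cup\hat T\cup\{j\})$. Its midpoint is therefore within $2\Delta_0$ of $\rho_j$. The screening statements follow as in Step 5 of the proof of Theorem 2.2. ∎
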